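\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\hM}{\widehat{\mathcal{M}}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\Omloc}{\Omega_{\mathrm{loc}}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\Gr}{\operatorname{Gr}}
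\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asu}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title[Time-inconsistent control under model uncertainty]{Time-inconsistent stochastic optimal control in finite discrete time under model uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study robust stochastic control in finite discrete time when the agent maximizes the worst case of a continuous functional $F$ of the law of her outcome. For expectations, Neufeld and Sester proved a dynamic programming principle which yields an optimal control and a worst-case measure. They left open how to treat time-inconsistent criteria such as mean-variance and cumulative prospect theory.

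We show that their conclusions extend, for all of their ambiguity sets, to every $F$ which is both quasi-convex and quasi-concave, and to no other continuous $F$. For convex ambiguity sets, optimal controls always exist if and only if $F$ is quasi-convex. For path-dependent Wasserstein balls of positive radius no further condition on $F$ is needed: a backward recursion for sets of laws produces a non-randomized Borel optimal control, although none need exist at radius zero. As an application, we obtain optimal data-driven hedges under probability weighting.
\end{abstract}

\maketitle

\section{Introduction}

An agent observes a random environment over finitely many periods and takes an action in each of them. She knows only that each transition law of the environment lies in a given, possibly non-dominated, ambiguity set. In the spirit of \cite{GS}, she judges a control by its performance in the least favorable model.

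If performance is an expected payoff, the problem can be solved by dynamic programming. In the framework of \cite{BN}, this was done for concave utilities in \cite{Nutz}. Non-concave utilities were treated in \cite{NSi} for strategies on a grid, and in \cite{CF} under Projective Determinacy. Neufeld and Sester \cite[Theorem~3.1]{NS} need neither restriction. For H\"older continuous payoffs, and compact action and ambiguity sets with Lipschitz dependence on the path, they construct an optimal control and a worst-case measure from one-step problems.

Many criteria are not expectations. Mean-variance preferences and cumulative prospect theory \cite{TK} are nonlinear in the law of the outcome and lead to time-inconsistent problems. At the end of \cite[Section~6]{NS}, the solution of such problems under model uncertainty is left for future research, with these two criteria as examples. Besides the loss of the Bellman equation, there is a problem of existence, since maximizing sequences of controls may oscillate. Already for a single prior, existence results for prospect theory use additional randomness or structural conditions on the market \cite{CR,ChR}.

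The goal of this paper is to determine how far \cite[Theorem~3.1]{NS} extends when the expectation is replaced by a continuous functional $F$ of the law of the outcome. Controls remain non-randomized and Borel, and optimality is understood at time $0$, that is, with precommitment. Theorems~\ref{thm_main} and~\ref{thm_sharp} give the following answer.

\begin{center}
\small
\begin{tabular}{lll}
\toprule
Ambiguity sets & Optimal controls always exist iff $F$ is & Example\\
\midrule
general & quasi-convex and quasi-concave & expectations, expectiles\\
convex & quasi-convex & mean-variance\\
Wasserstein balls, radius $>0$ & (no condition) & prospect theory\\
\bottomrule
\end{tabular}
\end{center}

In each case an optimal control is obtained from a backward recursion. A worst-case measure exists as well whenever $F$ is quasi-concave. The first row contains \cite[Theorem~3.1]{NS}.

The first two rows rest on a separation lemma, which replaces $F$ by the expectation of a semicontinuous payoff. The third row rests on a different observation. An adversary who can move mass by small distances can reach each of the actions between which a sequence of controls oscillates. The agent therefore loses nothing in the limit by committing to one of them. We isolate this property of the ambiguity sets in Definition~\ref{def_thick}.

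The paper is organized as follows. Section~\ref{sec_setting} describes the setting and Section~\ref{sec_dpp} states the main result. Section~\ref{sec_models} treats Wasserstein balls and concrete criteria, and Section~\ref{sec_sharp} shows that our conditions are necessary. Section~\ref{sec_comparison} discusses related work and Section~\ref{sec_application} applies the results to hedging. All proofs are collected in Section~\ref{sec_proofs}.

\section{Setting}\label{sec_setting}

For a closed subset $\mathbb{X}$ of a Euclidean space and $q\in[0,\infty)$, let $C_q(\mathbb{X})$ be the set of continuous functions $g$ with $\sup_x|g(x)|/(1+\|x\|^q)<\infty$, where $\|x\|^0:=1$. Let $\cM_1^q(\mathbb{X})$ be the set of probability measures with finite $q$-th moment. It carries the topology $\tau_q$ generated by the maps $\mu\mapsto\la g,\mu\ra:=\int g\D\mu$, $g\in C_q(\mathbb{X})$. For $q=0$ this is the weak topology, and we write $\cM_1(\mathbb{X})$. For $q\geq1$ it is induced by the Wasserstein distance $d_{W_q}$.

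Fix $T\in\N$, a non-empty closed set $\Omloc\subseteq\R^d$, and $p\in[0,\infty)$. Let $\Omega^t$ be the $t$-fold product of $\Omloc$, with $\Omega^0$ a singleton, and put
\[
\rho_t(\omega^t):=1+\sum_{i=1}^t\|\omega_i\|^p,\qquad \omega^t=(\omega_1,\dots,\omega_t)\in\Omega^t.
\]
A correspondence is called continuous if it is upper and lower hemicontinuous.

\begin{asu}\label{asu_A}
For $t=0,\dots,T-1$, the action correspondence $\cA_t:\Omega^t\twoheadrightarrow\R^{m_t}$ is continuous and has non-empty compact values.
\end{asu}

The histories up to time $t$ form the closed set
\[
H_t:=\big\{(\omega^t,a_0,\dots,a_{t-1})\,\big|\,\omega^t\in\Omega^t,\ a_s\in\cA_s(\omega^s)\text{ for all }s<t\big\}.
\]
We regard objects defined on $\Omega^t$ as defined on $H_t$, and we omit the argument when $t=0$. For $h\in H_t$, $a\in\cA_t(h)$ and $x\in\Omloc$, the extended history is written $(h,a,x)\in H_{t+1}$. The set $\fA$ of controls consists of all $\ab=(a_t)_{t<T}$ such that $a_t$ is a Borel selector of $\cA_t$ on $\Omega^t$. A control produces histories $h^{\ab}_t(\omega^t)\in H_t$.

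Next, fix $k\in\N$ and $r\in[0,\infty)$. We abbreviate $\cM:=\cM_1^r(\R^k)$, $C_r:=C_r(\R^k)$ and $w(y):=1+\|y\|^r$.

\begin{asu}\label{asu_psi}
The outcome $\Psi:H_T\to\R^k$ is continuous, and $\|\Psi\|^r\leq C_\Psi\,\rho_T$ for some constant $C_\Psi$.
\end{asu}

\begin{asu}\label{asu_P}
For $t=0,\dots,T-1$, the correspondence $\cP_t:\Omega^t\twoheadrightarrow(\cM_1^p(\Omloc),\tau_p)$ is continuous and has non-empty compact values. There is a constant $C_{\cP}$ such that $\int\|x\|^p\,\PP(\mathrm{d}x)\leq C_{\cP}\,\rho_t(\omega^t)$ for all $\omega^t$ and all $\PP\in\cP_t(\omega^t)$.
\end{asu}

Let $\fP$ be the set of all $\PP=\PP_0\otimes\dots\otimes\PP_{T-1}$ with Borel kernels satisfying $\PP_t(\omega^t)\in\cP_t(\omega^t)$ for all $\omega^t$. Data satisfying Assumptions~\ref{asu_A}--\ref{asu_P} are called a \emph{model}. A model is \emph{convex} if all sets $\cP_t(\omega^t)$ are convex. We write $\mu^{\ab,\PP}\in\cM$ for the law of $\Psi(h_T^{\ab})$ under $\PP$, and $\cL(\ab):=\{\mu^{\ab,\PP}\,|\,\PP\in\fP\}$.

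A \emph{criterion} is a $\tau_r$-continuous map $F:\cM\to\R$. We study the problem
\begin{equation}\label{eq_problem}
\cV:=\sup_{\ab\in\fA}\,\inf_{\PP\in\fP}F\big(\mu^{\ab,\PP}\big).
\end{equation}
The value $\cV$ is finite by Lemma~\ref{lem_compact}. A control is \emph{optimal} if it attains the supremum. A \emph{worst-case measure} for a control is one which attains the infimum.

We call $F$ \emph{quasi-convex} if all sets $\{F\leq c\}$ are convex, and \emph{quasi-concave} if all sets $\{F\geq c\}$ are convex. Convexity refers here to mixtures of laws, not to averages of outcomes. The two properties together are a weak form of the betweenness axiom of \cite{Dekel}.

\begin{defn}\label{def_thick}
Given $q\geq0$, call $(\omega^t,\QQ)$ an \emph{inner pair} if it has a neighborhood in $\Omega^t\times(\cM_1^q(\Omloc),\tau_q)$ which is contained in the graph of $\cP_t$. A model is \emph{thick} if there is $q\geq 0$ such that, for all $t$ and $\omega^t$, every $\PP\in\cP_t(\omega^t)$ is a total variation limit of measures $\QQ\in\cM_1^q(\Omloc)$ for which $(\omega^t,\QQ)$ is an inner pair.
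\end{defn}

\begin{rem}
The assumptions of \cite[Theorem~3.1]{NS} imply Assumptions~\ref{asu_A}--\ref{asu_P} with $k=r=1$. The problem considered there is \eqref{eq_problem} with $F(\mu)=\int y\,\mu(\mathrm{d}y)$.
\end{rem}

\section{Dynamic Programming Principle}\label{sec_dpp}

We use two backward recursions. Neither of them involves $F$, which enters only through an optimization at time $0$.

\subsection{Recursion for payoffs}
Let $\cU$ be the set of upper semicontinuous functions $\varphi:\R^k\to[-\infty,\infty)$ for which $\varphi/w$ is bounded above. For $\varphi\in\cU\cup(-\cU)$, apply the recursion of \cite{NS} to $\Psi_T^\varphi:=\varphi\circ\Psi$:
\begin{equation}\label{eq_scalar}
J_t^\varphi(h,a):=\inf_{\PP\in\cP_t(h)}\int\Psi_{t+1}^\varphi(h,a,x)\,\PP(\mathrm{d}x),\qquad
\Psi_t^\varphi(h):=\sup_{a\in\cA_t(h)}J_t^\varphi(h,a).
\end{equation}
A control $\ab$ \emph{follows} $\varphi\in\cU$ if $a_t$ attains the supremum at $h_t^{\ab}$ for every $t$ and every path. For $\varphi\in-\cU$, a \emph{$\varphi$-response} to $\ab$ is a measure in $\fP$ given by kernels which attain the infimum at $(h_t^{\ab},a_t)$ for every $t$ and every path. By Lemma~\ref{lem_scalar}, the recursion is well defined, and such controls and responses exist. Put
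\begin{align*}
\underline F(\varphi)&:=\inf\big\{F(\nu)\,\big|\,\nu\in\cM,\ \la\varphi,\nu\ra\geq\Psi_0^\varphi\big\},&&\varphi\in\cU,\\
\overline F(\varphi)&:=\sup\big\{F(\nu)\,\big|\,\nu\in\cM,\ \la\varphi,\nu\ra\leq\Psi_0^\varphi\big\},&&\varphi\in-\cU.
\end{align*}

\subsection{Recursion for targets}
Let $\hM\supseteq\cM$ be the set of probability measures on the one-point compactification of $\R^k$, with the weak topology. A \emph{target} is a non-empty compact set $K\subseteq\hM$. It represents a promise to keep the conditional law of the outcome in $K$. With the Hausdorff metric, the targets form a compact space $\KK$.

Let $\GG$ be the set of closed subsets of $\Omloc\times\hM$ with the Fell topology. This space is compact and metrizable. Moreover, $\Gamma_n\to\Gamma$ if and only if every point of $\Gamma$ is a limit of points $b_n\in\Gamma_n$, and every limit of such points along a subsequence lies in $\Gamma$; see \cite[Chapter~5]{Beer}. The section $\Gamma_x:=\{\mu\,|\,(x,\mu)\in\Gamma\}$ will be the new target after observing $x$. Put
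\[
\cI_t(\omega^t,\Gamma):=\Big\{\int m(x)\,\PP(\mathrm{d}x)\ \Big|\ \PP\in\cP_t(\omega^t),\ m:\Omloc\to\hM\text{ Borel},\ m(x)\in\Gamma_x\text{ for all }x\Big\}.
\]
Starting from $\cR_T(h):=\{K\in\KK\,|\,\delta_{\Psi(h)}\in K\}$, define for $t=T-1,\dots,0$
\begin{equation}\label{eq_target}
\begin{aligned}
\cS_t(h,K)&:=\big\{(a,\Gamma)\in\cA_t(h)\times\GG\,\big|\,\Gamma_x\in\cR_{t+1}(h,a,x)\text{ for all }x,\ \ \cI_t(h,\Gamma)\subseteq K\big\},\\
\cR_t(h)&:=\{K\in\KK\,|\,\cS_t(h,K)\neq\emptyset\}.
\end{aligned}
\end{equation}
Given $K_0\in\cR_0$ and Borel selectors $\sigma_t$ of $\cS_t$ on the graphs $\Gr\cR_t$, we iterate forward:
\begin{equation}\label{eq_forward}
(a_t,\Gamma^t):=\sigma_t(h_t,K_t),\qquad h_{t+1}:=(h_t,a_t,\omega_{t+1}),\qquad K_{t+1}:=\Gamma^t_{\omega_{t+1}}.
\end{equation}
We say that the resulting control $(a_t)_{t<T}$ is \emph{generated from} $K_0$.

\begin{thm}\label{thm_main}
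Let Assumptions~\ref{asu_A}, \ref{asu_psi} and~\ref{asu_P} hold, and let $F$ be a criterion.
\begin{itemize}
\item[(i)] If $F$ is quasi-convex and quasi-concave, then
\[
\cV=\max_{\varphi\in\cU}\underline F(\varphi)=\min_{\varphi\in-\cU}\overline F(\varphi).
\]
Let $\ab^*$ follow a maximizer, and let $\PP^*$ be a $\varphi$-response to $\ab^*$ for a minimizer $\varphi$. Then
\begin{equation}\label{eq_pair}
\cV=\inf_{\PP\in\fP}F\big(\mu^{\ab^*,\PP}\big)=F\big(\mu^{\ab^*,\PP^*}\big).
\end{equation}
\item[(ii)] If the model is convex and $F$ is quasi-convex, then $\cV=\max_{\varphi\in\cU}\underline F(\varphi)$, and every control which follows a maximizer is optimal.
\item[(iii)] Let the model be thick and $F$ arbitrary. Then each $\cS_t$ has a Borel selector on $\Gr\cR_t$. The set $\cR_0$ is compact and consists exactly of the targets which contain $\cL(\ab)$ for some $\ab\in\fA$. We have
\begin{equation}\label{eq_value_target}
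\cV=\max_{K\in\cR_0}\ \inf_{\mu\in K\cap\cM}F(\mu),
\end{equation}
and every control $\ab^*$ generated from a maximizer is optimal. If $F$ is quasi-concave, the selectors can be chosen so that \eqref{eq_pair} holds for some $\PP^*\in\fP$.
\end{itemize}
\end{thm}

\begin{rem}
If $k=r=1$ and $F$ is the mean, then $\underline F(\mathrm{id})=\overline F(\mathrm{id})=\Psi_0^{\mathrm{id}}$. Hence the identity is both a maximizer and a minimizer in (i), and we recover \cite[Theorem~3.1]{NS}.
\end{rem}

\begin{rem}
Apart from its last sentence, (iii) holds with the same proof for every upper semicontinuous $F:\cM\to[-\infty,\infty]$. This also covers some non-rectangular ambiguity. Let $\Omloc$ be compact and $O\subseteq\cM_1(\Omega^T)$ open. Append the path to the outcome, and set $F:=+\infty$ whenever the law of the path is not in $O$. This functional is upper semicontinuous, so in a thick model an optimal control exists with $\fP\cap O$ in place of $\fP$.
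\end{rem}

\section{Modeling Ambiguity and Criteria}\label{sec_models}

\subsection{Wasserstein balls}
The following result includes the ambiguity sets of \cite[Theorem~4.1]{NS} whenever their radii are positive.

\begin{prop}\label{prop_wasserstein}
Let $q\geq1$ and $q>p$. For $t=0,\dots,T-1$, let $\widehat\PP_t:\Omega^t\to(\cM_1^q(\Omloc),\tau_q)$ be continuous, with $p$-th moment bounded by a multiple of $\rho_t$. Let $\varepsilon_t:\Omega^t\to(0,\overline\varepsilon]$ be continuous, where $\overline\varepsilon<\infty$. Then
\[
\cP_t(\omega^t):=\big\{\PP\in\cM_1^q(\Omloc)\,\big|\,d_{W_q}\big(\PP,\widehat\PP_t(\omega^t)\big)\leq\varepsilon_t(\omega^t)\big\}
\]
satisfies Assumption~\ref{asu_P}, and every model with these ambiguity sets is convex and thick.
\end{prop}

\subsection{Criteria}
We give one example for each part of Theorem~\ref{thm_main}.

\begin{prop}\label{prop_criteria}
Let $k=1$.
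\begin{itemize}
\item[(i)] \emph{(Expectiles.)} Let $r=1$ and $\beta>0$. The unique zero $F(\mu)$ of $c\mapsto\int[(y-c)^+-\beta(y-c)^-]\,\mu(\mathrm{d}y)$ is a quasi-convex and quasi-concave criterion.
\item[(ii)] \emph{(Mean-variance.)} Let $r=2$ and $\gamma>0$. Then $F(\mu)=\int y\,\mu(\mathrm{d}y)-\gamma\operatorname{Var}(\mu)$ is a quasi-convex criterion which is not quasi-concave.
\item[(iii)] \emph{(Cumulative prospect theory.)} Let $\alpha,\beta,\gamma>0$ and $r\gamma>\alpha$. Let $\pi_\pm:[0,1]\to[0,1]$ be continuous with $\pi_\pm(u)\leq Cu^\gamma$. Then
\[
F(\mu)=\int_0^\infty\pi_+\big(\mu\{(y^+)^\alpha>s\}\big)\D s-\beta\int_0^\infty\pi_-\big(\mu\{(y^-)^\alpha>s\}\big)\D s
\]
is a criterion.
\end{itemize}
\end{prop}

\section{Necessity of the Conditions}\label{sec_sharp}

The conditions on $F$ in Theorem~\ref{thm_main}~(i) and~(ii) are necessary for each individual criterion.

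\begin{thm}\label{thm_sharp}
Fix $k$, $r$ and a criterion $F$.
\begin{itemize}
\item[(i)] Every model has an optimal control if and only if $F$ is quasi-convex and quasi-concave.
\item[(ii)] Every convex model has an optimal control if and only if $F$ is quasi-convex.
\end{itemize}
In both cases, if the condition fails, there is a counterexample with $T=2$, compact $\Omloc\subset\R$, constant correspondences $\cA_t$ and $\cP_t$, and Lipschitz continuous $\Psi$.
\end{thm}

For $k=1$ these counterexamples satisfy all assumptions of \cite[Theorem~3.1]{NS} on $\cA_t$, $\Psi$ and $\cP_t$. The next result shows that the radius in Proposition~\ref{prop_wasserstein} must be positive for our existence result. It also shows that quasi-concavity cannot be omitted from the statements on worst-case measures.

\begin{prop}\label{prop_examples}
\begin{itemize}
\item[(i)] There are a criterion and a model in which $\fP$ is a singleton and no control is optimal.
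\item[(ii)] For the mean-variance criterion with $\gamma=1$, there is a model with ambiguity sets as in Proposition~\ref{prop_wasserstein} in which no optimal control has a worst-case measure.
\end{itemize}
\end{prop}

\section{Comparison to existing literature}\label{sec_comparison}

The dynamic programming results in \cite{CF,MW,NS,NSi,Nutz,SL} concern worst-case expectations. For these, Berge's theorem already works under continuity in place of Lipschitz conditions; compare \cite{SL}. We do not claim that relaxation as new. Our contributions are the extension to nonlinear criteria, the characterizations in Theorem~\ref{thm_sharp}, and existence for all criteria in thick models. We are not aware of earlier results of this kind for non-dominated multi-period problems.

The closest works on time-inconsistency under model uncertainty are \cite{BCC} and \cite{CK}. The first studies subgame perfect strategies for criteria of mean-variance type, which is a different solution concept. The second proves set-valued Bellman principles for vectors of expected losses and finitely many models. For a single prior, \cite{MGV} and \cite{Smid} examine which criteria admit dynamic programming equations, whereas Theorem~\ref{thm_sharp} concerns the existence of optimizers. Atomless models with finitely many expected rewards allow randomization to be removed \cite{FP}. Proposition~\ref{prop_examples}~(i) shows that atomlessness does not give existence for general functionals of the law. In static problems, the connection between behavior under mixtures and the benefit of randomization is studied in \cite{DKW}.

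Several ideas that we use come from earlier work. Embedding a mean-variance problem into a family of expected-payoff problems is due to Li and Ng \cite{LN}. The functionals $\underline F$ and $\overline F$ follow the pattern of quasi-concave duality \cite{CMMM}. Recursions for promised values and reachable sets appear in \cite{APS,ST}, and are applied to time-inconsistent problems in \cite{KMZ,KR}. The new point about \eqref{eq_target} is that it preserves closedness without any convexification or randomization (Lemma~\ref{lem_closed}). The fact that adversarial perturbations can help to prove existence of decision rules is known in static classification \cite{AFM,GJK}.

The outer problems in Theorem~\ref{thm_main} and the state variable in \eqref{eq_target} are infinite-dimensional in general. We do not address their numerical solution.

\section{Application: Data-driven hedging with probability weighting}\label{sec_application}

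Consider the market of \cite[Section~7]{NS}. Returns lie in $\Omloc=[-C,C]^d$ and prices are $S_t^i=S_0^i\prod_{s\leq t}(1+\omega_s^i)$. The initial cash $d_0$ and the positions $\Delta_t$ range over fixed compact boxes. For a derivative with continuous payoff $\Phi$, the outcome is the hedging error
\[
\Psi=d_0+\sum_{t=0}^{T-1}\Delta_t\cdot(S_{t+1}-S_t)-\Phi(S_0,\dots,S_T).
\]
The ambiguity sets are $d_{W_1}$-balls with deterministic radii $\varepsilon_t>0$ around continuous reference kernels. Both the kernel-weighted and the adaptive empirical measures used in \cite{NS} are of this type.

The objective in \cite{NS} is the expectation of an asymmetric power loss, without the probability weighting of cumulative prospect theory. The weighting can now be included.

\begin{cor}\label{cor_hedging}
In this market, for every $r\geq 0$ and every criterion, a non-randomized Borel optimal hedge exists and is given by \eqref{eq_target}, \eqref{eq_forward} and \eqref{eq_value_target}. This applies in particular to all criteria in Proposition~\ref{prop_criteria}.
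\end{cor}

\section{Proofs}\label{sec_proofs}

\subsection{Proofs of Section~\ref{sec_dpp}}
We abbreviate upper semicontinuous by usc, and we use four standard facts.

\begin{itemize}
\item[(F1)] The space $(\cM_1^q(\mathbb X),\tau_q)$ is Polish. A subset is relatively compact if and only if $\int_{\|x\|>R}(1+\|x\|^q)\D\mu\to0$ uniformly on it as $R\to\infty$. The empirical measures of an i.i.d.\ sample from $\mu\in\cM_1^q(\mathbb X)$ converge almost surely to $\mu$ in $\tau_q$.
\item[(F2)] If $Z,Y$ are Polish and $B\subseteq Z\times Y$ is Borel with all sections $B_z$ non-empty and compact, then $B$ contains the graph of a Borel map $Z\to Y$ \cite[Theorem~18.18]{Kechris}.
\item[(F3)] Let $\Lambda:Z\twoheadrightarrow Y$ be upper hemicontinuous with non-empty compact values, and let $g:\Gr\Lambda\to[-\infty,\infty)$ be usc. Then $z\mapsto\max_{y\in\Lambda(z)}g(z,y)$ is usc. It is continuous if $\Lambda$ is continuous and $g$ is real-valued and continuous \cite[Lemma~17.30, Theorem~17.31]{AB}. By (F2) there is a Borel maximizer. If usc functions $g_j$ decrease to $g$, then by compactness their maxima decrease to the maximum of $g$.
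\item[(F4)] Let $g:Z\times\Omloc\to[-\infty,\infty)$ be usc with $g(z,x)\leq b(z)(1+\|x\|^p)$ for a continuous $b$. Then $(z,\PP)\mapsto\int g(z,x)\,\PP(\mathrm{d}x)$ is usc on $Z\times\cM_1^p(\Omloc)$. To see this, apply the portmanteau theorem to $\delta_{z_n}\otimes\PP_n$ and the non-negative lower semicontinuous function $b(z)(1+\|x\|^p)-g(z,x)$.
\end{itemize}

Every $\varphi\in\cU$ is a decreasing limit of functions in $C_r$, because $\varphi/w$ is a decreasing limit of bounded continuous functions.

\subsubsection{The recursion for payoffs}

\begin{lem}\label{lem_compact}
There is a compact convex set $\cC\subseteq\cM$ which contains $\cL(\ab)$ for all $\ab\in\fA$.
\end{lem}

\begin{proof}
By Assumption~\ref{asu_P},
\begin{equation}\label{eq_rho}
\int\rho_{t+1}(\omega^t,x)\,\PP(\mathrm{d}x)\leq(1+C_{\cP})\rho_t(\omega^t),\qquad\PP\in\cP_t(\omega^t).
\end{equation}
We claim that for all $t$ and $\eta>0$ there is a non-empty compact $B\subseteq\Omega^t$ with $\E_\PP[\rho_t1_{\{\omega^t\notin B\}}]\leq\eta$ for all $\PP\in\fP$. This is trivial for $t=0$. Given such a set $B$ at time $t$, the set $\cP_t(B)$ is compact by upper hemicontinuity. By (F1) there is a non-empty compact $B'\subseteq\Omloc$ with
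\[
\int_{\Omloc\setminus B'}\Big(\max_B\rho_t+\|x\|^p\Big)\,\QQ(\mathrm{d}x)\leq\eta\qquad\text{for all }\QQ\in\cP_t(B).
\]
By \eqref{eq_rho}, the set $B\times B'$ works at time $t+1$ with $(2+C_{\cP})\eta$ in place of $\eta$. This proves the claim.

Now take $t=T$. The histories with path in $B$ form a compact set, on which $\|\Psi\|\leq R$ for some $R$. Hence $\int_{\|y\|>R}w\D\mu^{\ab,\PP}\leq(1+C_\Psi)\eta$ for all $\ab$ and $\PP$. This bound passes to convex combinations. By (F1), the closed convex hull of all $\mu^{\ab,\PP}$ is compact.
\end{proof}

\begin{lem}\label{lem_scalar}
\begin{itemize}
\item[(i)] Let $\varphi\in\cU$. If $\psi_j\in C_r$ and $\psi_j\downarrow\varphi$, then $\Psi_0^{\psi_j}\downarrow\Psi_0^\varphi$. Some control follows $\varphi$, and every such control $\ab$ satisfies $\la\varphi,\mu^{\ab,\PP}\ra\geq\Psi_0^\varphi$ for all $\PP\in\fP$.
\item[(ii)] Let $\varphi\in-\cU$. If $\psi_j\in C_r$ and $\psi_j\uparrow\varphi$, then $\Psi_0^{\psi_j}\uparrow\Psi_0^\varphi$. Every control $\ab$ has a $\varphi$-response, and every such response $\PP$ satisfies $\la\varphi,\mu^{\ab,\PP}\ra\leq\Psi_0^\varphi$.
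\end{itemize}
In particular,
\begin{equation}\label{eq_linear}
\Psi_0^\psi=\sup_{\ab\in\fA}\inf_{\PP\in\fP}\la\psi,\mu^{\ab,\PP}\ra\qquad\text{for all }\psi\in C_r.
\end{equation}
\end{lem}

\begin{proof}
Let first $\psi\in C_r$. Then $\Psi_T^\psi$ is continuous, and $|\Psi_T^\psi|$ is bounded by a multiple of $\rho_T$. Suppose the same holds at time $t+1$. By (F4), applied to $\pm\Psi^\psi_{t+1}$, the integral in \eqref{eq_scalar} is continuous in $(h,a,\PP)$. By (F3) and \eqref{eq_rho}, the functions $J_t^\psi$ and $\Psi_t^\psi$ are continuous and bounded in absolute value by a multiple of $\rho_t$.

(i) Suppose $\Psi_{t+1}^{\psi_j}\downarrow\Psi_{t+1}^\varphi$. Monotone convergence and an exchange of infima give $J_t^{\psi_j}\downarrow J_t^\varphi$, so $J_t^\varphi$ is usc. By (F3), $\Psi_t^{\psi_j}\downarrow\Psi_t^\varphi$ and there is a Borel maximizer on $H_t$. Composing these maximizers gives a control which follows $\varphi$. For any such control and any $\PP\in\fP$,
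\[
\int\Psi_{t+1}^\varphi(h_t^{\ab},a_t,x)\,\PP_t(\omega^t;\mathrm{d}x)\geq J_t^\varphi(h_t^{\ab},a_t)=\Psi_t^\varphi(h_t^{\ab}).
\]
All positive parts are $\PP$-integrable by \eqref{eq_rho}. Integrating successively proves the inequality.

(ii) Suppose $\Psi_{t+1}^{\psi_j}\uparrow\Psi_{t+1}^\varphi$. Apply (F3) with $\Lambda=\cP_t$ to the negatives of the integrals in \eqref{eq_scalar}. This gives $J_t^{\psi_j}\uparrow J_t^\varphi$ and a minimizer which is Borel in $(h,a)$. Exchanging suprema gives $\Psi_t^{\psi_j}\uparrow\Psi_t^\varphi$. Evaluating the minimizers at $(h_t^{\ab},a_t)$ gives a response. For any response, the integral in the last display equals $J_t^\varphi(h_t^{\ab},a_t)\leq\Psi_t^\varphi(h_t^{\ab})$. Now all negative parts are integrable, and we integrate as before.
\end{proof}

The next lemma passes from strict separation at levels close to $c$ to separation at the level $c$ itself. No differentiability of the criterion is needed.

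\begin{lem}\label{lem_separation}
Let $G:\cM\to\R$ be continuous and quasi-convex, and let $c\in\R$. Let $E_n\subseteq\cC$ be non-empty compact convex sets with $\liminf_n\min_{E_n}G\geq c$. Then there is $\varphi\in\cU$ such that
\begin{itemize}
\item[(a)] $\la\varphi,\nu\ra<0$ for all $\nu\in\cM$ with $G(\nu)<c$;
\item[(b)] $\limsup_n\min_{\mu\in E_n}\la\psi,\mu\ra\geq0$ for all $\psi\in C_r$ with $\psi\geq\varphi$.
\end{itemize}
\end{lem}

\begin{proof}
If $G\geq c$ everywhere, take $\varphi=0$. Otherwise choose $c_n\to c$ with $c_n<\min_{E_n}G$. The sets $D_n:=\{G\leq c_n\}$ are closed, convex, disjoint from $E_n$, and non-empty for large $n$.

Consider the space of signed measures $\nu$ with $\la w,|\nu|\ra<\infty$, with the weak topology induced by $C_r$. It is locally convex, its dual is $C_r$, and $\cM$ is closed in it. Strict separation and subtraction of a constant give $\varphi_n\in C_r$ with
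\[
\la\varphi_n,\cdot\ra\leq0\ \text{ on }D_n,\qquad\la\varphi_n,\cdot\ra>0\ \text{ on }E_n.
\]
Since $\varphi_n$ is positive somewhere, we may rescale so that $\sup\varphi_n/w=1$.

Every sequence of functions on $\R^k$ has a hypo-convergent subsequence \cite[Proposition~8.1, Theorem~8.5]{DM}. Thus, along a subsequence, there is a usc function $\varphi$ such that
\begin{align}
&\limsup_n\varphi_n(y_n)\leq\varphi(y)\quad\text{whenever }y_n\to y,\label{eq_hypo1}\\
&\text{for every $y$ there are $y_n\to y$ with }\varphi_n(y_n)\to\varphi(y).\label{eq_hypo2}
\end{align}
By \eqref{eq_hypo2} we have $\varphi\leq w$, so $\varphi\in\cU$.

To prove (b), let $\psi\in C_r$ with $\psi\geq\varphi$. By \eqref{eq_hypo1}, $(\varphi_n-\psi)^+\to0$ uniformly on compact sets. These functions are bounded by a fixed multiple of $w$. Hence (F1) gives $\sup_{\mu\in\cC}\la(\varphi_n-\psi)^+,\mu\ra\to0$. As $\la\psi,\mu\ra\geq-\la(\varphi_n-\psi)^+,\mu\ra$ for $\mu\in E_n$, (b) follows.

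To prove (a), let $G(\nu)<c'<c$. There are $\delta>0$ and finitely many $g_i\in C_r$ such that $G(\nu')<c'$ whenever $\max_i|\la g_i,\nu'-\nu\ra|<2\delta$. Let $N:=\{\nu'\in\cM\,|\,\max_i|\la g_i,\nu'-\nu\ra|<\delta\}$. Choose $\eta\in(0,1)$ with
\[
\eta\,\max_i\big(\sup|g_i|/w+|\la g_i,\nu\ra|+\delta\big)\leq\delta.
\]
Then, for all $\nu'\in N$, all $y\in\R^k$ and all $n$ with $c_n>c'$,
\[
\Big(1-\frac{\eta}{w(y)}\Big)\nu'+\frac{\eta}{w(y)}\,\delta_y\in D_n.
\]
Integrate $\varphi_n$ against this measure and choose $y$ with $\varphi_n(y)/w(y)\geq1/2$. We obtain
\[
\la\varphi_n,\nu'\ra\leq-\eta/2\qquad\text{for all $\nu'\in N$ and all $n$ with $c_n>c'$}.
\]
If $\nu'\in N$ is finitely supported, move its atoms along the sequences in \eqref{eq_hypo2}. The resulting measures are eventually in the open set $N$, so $\la\varphi,\nu'\ra\leq-\eta/2$.

If $\la\varphi,\nu\ra=-\infty$, there is nothing left to prove. Otherwise $\varphi$ is $\nu$-integrable. By (F1) and the strong law of large numbers, there are then finitely supported $\nu_j\to\nu$ with $\la\varphi,\nu_j\ra\to\la\varphi,\nu\ra$. Hence $\la\varphi,\nu\ra\leq-\eta/2$.
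\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}~(i) and~(ii)]
Lemma~\ref{lem_scalar} gives two inequalities for every criterion. If $\ab$ follows $\varphi\in\cU$, then
\begin{equation}\label{eq_weak1}
\underline F(\varphi)\leq\inf_{\PP\in\fP}F(\mu^{\ab,\PP})\leq\cV.
\end{equation}
If $\varphi\in-\cU$ and $\PP$ is a $\varphi$-response to an arbitrary control $\ab$, then
\begin{equation}\label{eq_weak2}
F(\mu^{\ab,\PP})\leq\overline F(\varphi),\qquad\text{and hence}\qquad\cV\leq\overline F(\varphi).
\end{equation}

\emph{Step 1.} Under the hypotheses of either (i) or (ii), every control satisfies
\begin{equation}\label{eq_hull}
\inf_{\cL(\ab)}F=\min_{\overline{\operatorname{conv}}\,\cL(\ab)}F.
\end{equation}
In case (i) this holds because the sets $\{F\geq c\}$ are closed and convex. In case (ii) it suffices to show that $\fP$ is convex. Let $\PP,\PP'\in\fP$ and $\QQ=\lambda\PP+(1-\lambda)\PP'$, and denote marginals on $\Omega^t$ by a superscript $t$. Let $z_t:\Omega^t\to[0,1]$ be a Borel density of $\lambda\PP^t$ with respect to $\QQ^t$. The kernel $\QQ_t:=z_t\PP_t+(1-z_t)\PP_t'$ is a selector of $\cP_t$ and satisfies $\QQ^t\otimes\QQ_t=\QQ^{t+1}$. Thus $\QQ\in\fP$.

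\emph{Step 2.} Let $(\ab^n)$ be a maximizing sequence for \eqref{eq_problem}. By \eqref{eq_hull}, Lemma~\ref{lem_separation} applies with $G=F$, $c=\cV$ and $E_n=\overline{\operatorname{conv}}\,\cL(\ab^n)$. Let $\varphi$ be the resulting function. By (b) and \eqref{eq_linear}, $\Psi_0^\psi\geq0$ for all $\psi\in C_r$ with $\psi\geq\varphi$. Lemma~\ref{lem_scalar}~(i) gives $\Psi_0^\varphi\geq0$, and then (a) gives $\underline F(\varphi)\geq\cV$. Together with \eqref{eq_weak1}, this proves (ii) and the assertions on maximizers in (i).

\emph{Step 3.} In case (i), the set $E:=\{\mu\in\cC\,|\,F(\mu)\leq\cV\}$ is compact and convex. It meets the closure of every $\cL(\ab)$, since that closure is compact. Apply Lemma~\ref{lem_separation} with $G=-F$, $c=-\cV$ and $E_n=E$, and call the resulting function $\chi$.

If $\psi\in C_r$ and $\psi\geq\chi$, then $\la\psi,\cdot\ra\geq0$ on $E$ by (b). Hence $\Psi_0^{-\psi}\leq0$ by \eqref{eq_linear}. Lemma~\ref{lem_scalar}~(ii) gives $\Psi_0^{-\chi}\leq0$, and then (a) gives $\overline F(-\chi)\leq\cV$. By \eqref{eq_weak2}, $-\chi$ is a minimizer and the minimum is $\cV$. Finally, \eqref{eq_pair} follows from \eqref{eq_weak1} and \eqref{eq_weak2}.
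\end{proof}

\subsubsection{The recursion for targets}
In this part the model is thick. For an arbitrary set $B\subseteq\Omloc\times\hM$, let $\cI_t^{\mathrm{fin}}(\omega^t,B)$ be the set of finite convex combinations $\sum_i\lambda_i\mu_i$ such that
\[
(x_i,\mu_i)\in B\ \text{ for pairwise distinct points }x_i,\qquad\sum_i\lambda_i\delta_{x_i}\in\cP_t(\omega^t).
\]
If $\Gamma\in\GG$ has non-empty sections, it has a Borel selector by (F2), which we may alter at finitely many points. Therefore
\begin{equation}\label{eq_fin}
\cI_t^{\mathrm{fin}}(\omega^t,\Gamma)\subseteq\cI_t(\omega^t,\Gamma).
\end{equation}
Thickness enters only through the following lemma.

\begin{lem}\label{lem_stability}
Let $\omega_n^t\to\omega^t$, let $K_n\to K$ in $\KK$, and let $B_n\subseteq\Omloc\times\hM$ satisfy $\cI_t^{\mathrm{fin}}(\omega_n^t,B_n)\subseteq K_n$. Suppose that every point of $\Gamma\in\GG$ is a limit of points $b_n\in B_n$. Then $\cI_t(\omega^t,\Gamma)\subseteq K$.
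\end{lem}

\begin{proof}
Suppose that $\int m\D\PP\notin K$ for some $\PP\in\cP_t(\omega^t)$ and some Borel selector $m$ of $\Gamma$. Choose an open neighborhood $O$ of $\int m\D\PP$ whose closure is disjoint from $K$. Then $O\cap K_n=\emptyset$ for large $n$.

The map $\QQ\mapsto\int m\D\QQ$ is continuous for the total variation distance. Hence there is an inner pair $(\omega^t,\QQ)$ with $\int m\D\QQ\in O$. Let $\QQ_j$ be the empirical measures of an i.i.d.\ sample from $\QQ$. Almost surely $\QQ_j\to\QQ$ in $\tau_q$. Also $\int m\D\QQ_j\to\int m\D\QQ$ in $\hM$ almost surely, by the strong law applied to a countable dense set of test functions. The set of inner pairs is open. We thus find finitely many distinct points $x_i$ and weights $\lambda_i$ such that
\[
\Big(\omega^t,\sum_i\lambda_i\delta_{x_i}\Big)\text{ is an inner pair},\qquad\sum_i\lambda_im(x_i)\in O.
\]

Choose $(x_i^n,\mu_i^n)\in B_n$ converging to $(x_i,m(x_i))$. For large $n$ the points $x_i^n$ are distinct, $\sum_i\lambda_i\delta_{x_i^n}\in\cP_t(\omega_n^t)$, and $\sum_i\lambda_i\mu_i^n\in O$. The last measure then belongs to $O\cap K_n$, a contradiction.
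\end{proof}

\begin{lem}\label{lem_closed}
If $K\in\cR_t(h)$ and $K\subseteq K'\in\KK$, then $K'\in\cR_t(h)$. The graphs of $\cR_t$ and $\cS_t$ are closed. On $\Gr\cR_t$, the correspondence $\cS_t$ is upper hemicontinuous with non-empty compact values and has a Borel selector.
\end{lem}

\begin{proof}
The first assertion is immediate from the definitions. The graph of $\cR_T$ is closed since $\Psi$ is continuous. Assume that $\Gr\cR_{t+1}$ is closed. Let $(a_n,\Gamma_n)\in\cS_t(h_n,K_n)$ and $(h_n,K_n,a_n,\Gamma_n)\to(h,K,a,\Gamma)$. Then $a\in\cA_t(h)$.

Fix $x\in\Omloc$. Along a subsequence, the targets $(\Gamma_n)_x\in\cR_{t+1}(h_n,a_n,x)$ converge to some $K'\in\cR_{t+1}(h,a,x)$. Since $\Gamma_n\to\Gamma$, we have $K'\subseteq\Gamma_x$. Hence $\Gamma_x\in\cR_{t+1}(h,a,x)$. Moreover, \eqref{eq_fin} and Lemma~\ref{lem_stability} with $B_n=\Gamma_n$ give $\cI_t(h,\Gamma)\subseteq K$. Thus $\Gr\cS_t$ is closed.

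Now $\cS_t(h,K)\subseteq\cA_t(h)\times\GG$, where $\GG$ is compact and $\cA_t$ is upper hemicontinuous with compact values. So if $(h_n,K_n)\to(h,K)$, every sequence $(a_n,\Gamma_n)\in\cS_t(h_n,K_n)$ has a cluster point, and it lies in $\cS_t(h,K)$. This shows that $\Gr\cR_t$ is closed and that $\cS_t$ is upper hemicontinuous with compact values. A Borel selector exists by (F2).
\end{proof}

\begin{lem}\label{lem_verification}
\begin{itemize}
\item[(i)] If $\ab$ is generated from $K_0\in\cR_0$, then $\ab\in\fA$ and $\cL(\ab)\subseteq K_0$.
\item[(ii)] If $\ab\in\fA$ and $\cL(\ab)\subseteq K\in\KK$, then $K\in\cR_0$.
\end{itemize}
\end{lem}

\begin{proof}
For a control $\ab$ and a family $\mathbf P=(\PP_t)_{t<T}$ of admissible kernels, define the conditional laws
\[
m_T^{\mathbf P}(\omega^T):=\delta_{\Psi(h_T^{\ab}(\omega^T))},\qquad m_t^{\mathbf P}(\omega^t):=\int m_{t+1}^{\mathbf P}(\omega^t,x)\,\PP_t(\omega^t;\mathrm{d}x).
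\]
These maps are Borel, and $m_0^{\mathbf P}=\mu^{\ab,\PP}$ for $\PP=\PP_0\otimes\dots\otimes\PP_{T-1}$.

(i) For closed $A\subseteq\hM$, the set $\{(\Gamma,x)\,|\,\Gamma_x\cap A\neq\emptyset\}$ is closed. The sets $\{K\,|\,K\cap A\neq\emptyset\}$ generate the Borel $\sigma$-field of $\KK$. Hence $(\Gamma,x)\mapsto\Gamma_x$ is Borel on the closed set where the section is non-empty. By \eqref{eq_target}, $K_t\in\cR_t(h_t)$ at each step of \eqref{eq_forward}. The iteration is therefore well defined, and $a_t$ is a Borel function of $\omega^t$.

We show by backward induction that $m_t^{\mathbf P}\in K_t$ on every path. For $t=T$ this follows from $K_T\in\cR_T(h_T)$. If it holds at time $t+1$, then $m_{t+1}^{\mathbf P}(\omega^t,\cdot)$ is a Borel selector of $\Gamma^t$. Hence $m_t^{\mathbf P}(\omega^t)\in\cI_t(\omega^t,\Gamma^t)\subseteq K_t$.

(ii) Let $L_t(\omega^t)$ be the set of all $m_t^{\mathbf P}(\omega^t)$ as $\mathbf P$ varies. Taking closures in $\hM$, we show that
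\[
\overline{L_t(\omega^t)}\in\cR_t\big(h_t^{\ab}(\omega^t)\big)\qquad\text{for all }\omega^t.
\]
The case $t=0$ and Lemma~\ref{lem_closed} then give the assertion. The case $t=T$ is clear. Assume the statement at time $t+1$, fix $\omega^t$, and put
\[
B:=\{(x,\mu)\,|\,x\in\Omloc,\ \mu\in L_{t+1}(\omega^t,x)\},\qquad\Gamma:=\overline B.
\]
Since $\Gamma_x\supseteq\overline{L_{t+1}(\omega^t,x)}$, we have $\Gamma_x\in\cR_{t+1}(h_t^{\ab},a_t,x)$ for all $x$.

Let $\sum_i\lambda_i\mu_i\in\cI_t^{\mathrm{fin}}(\omega^t,B)$, where $\mu_i=m_{t+1}^{\mathbf P^i}(\omega^t,x_i)$ with distinct $x_i$. Modify the family $\mathbf P^1$ as follows. At time $t$ and the point $\omega^t$, use $\sum_i\lambda_i\delta_{x_i}$. At times $s>t$, use $\PP^i_s$ on the paths whose $(t+1)$-th coordinate is $x_i$. The new family $\mathbf P$ is Borel and admissible, and $m_t^{\mathbf P}(\omega^t)=\sum_i\lambda_i\mu_i$. Thus $\cI_t^{\mathrm{fin}}(\omega^t,B)\subseteq L_t(\omega^t)$.

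Lemma~\ref{lem_stability}, with $\omega^t_n=\omega^t$, $B_n=B$ and $K_n=\overline{L_t(\omega^t)}$, gives $\cI_t(\omega^t,\Gamma)\subseteq\overline{L_t(\omega^t)}$. Hence $(a_t,\Gamma)\in\cS_t\big(h_t^{\ab},\overline{L_t(\omega^t)}\big)$.
\end{proof}

The last lemma is needed only for the worst-case measure.

\begin{lem}\label{lem_joint}
Fix $K_0\in\cR_0$. For $\chi\in\cU$, let $v(\chi)$ be the supremum of $\la\chi,\mu^{\ab,\PP}\ra$ over all controls $\ab$ generated from $K_0$ and all $\PP\in\fP$. This supremum is attained. If $\psi_j\in C_r$ and $\psi_j\downarrow\chi$, then $v(\psi_j)\downarrow v(\chi)$.
\end{lem}

\begin{proof}
Define functions on $\Gr\cR_t$ by $v_T^\chi(h,K):=\chi(\Psi(h))$ and
\[
v_t^\chi(h,K):=\sup\Big\{\int v_{t+1}^\chi\big((h,a,x),\Gamma_x\big)\,\PP(\mathrm{d}x)\ \Big|\ (a,\Gamma)\in\cS_t(h,K),\ \PP\in\cP_t(h)\Big\}.
\]
We claim that $v_t^\chi$ is usc, non-decreasing in $K$, and bounded above by a multiple of $\rho_t$. This is clear for $t=T$. Assume it at time $t+1$.

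The integrand is then usc on $\Gr\cS_t\times\Omloc$. Indeed, let $(h_n,K_n,a_n,\Gamma_n,x_n)\to(h,K,a,\Gamma,x)$ in this set. Pass to a subsequence which realizes the limit superior and along which $(\Gamma_n)_{x_n}\to K'$. Then $K'\subseteq\Gamma_x$, and $K'\in\cR_{t+1}(h,a,x)$ by Lemma~\ref{lem_closed}. So the limit superior is at most
\[
v_{t+1}^\chi\big((h,a,x),K'\big)\leq v_{t+1}^\chi\big((h,a,x),\Gamma_x\big).
\]
By (F4), (F3) and Lemma~\ref{lem_closed}, $v_t^\chi$ is usc and has a Borel maximizer. Monotonicity holds because $\cS_t(h,K)$ increases with $K$, and the bound follows from \eqref{eq_rho}. In the same induction, monotone convergence and (F3) give $v_t^{\psi_j}\downarrow v_t^\chi$.

Successive integration along \eqref{eq_forward} shows that $\la\chi,\mu^{\ab,\PP}\ra\leq v_0^\chi(K_0)$ for every generated control and every $\PP\in\fP$. Equality holds if the selectors and kernels are given by the maximizers. Hence $v(\chi)=v_0^\chi(K_0)$, and both assertions follow.
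\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}~(iii)]
Lemmas~\ref{lem_closed} and~\ref{lem_verification} give the assertions on $\cS_t$ and $\cR_0$. If $\ab$ is generated from $K\in\cR_0$, then
\begin{equation}\label{eq_weak3}
\inf_{K\cap\cM}F\leq\inf_{\cL(\ab)}F\leq\cV.
\end{equation}
Choose controls $\ab^n$ with $c_n:=\inf_{\cL(\ab^n)}F\uparrow\cV$, and put $K^n:=\{\mu\in\cC\,|\,F(\mu)\geq c_n\}$. These sets are compact in $\cM$, hence in $\hM$. Since $\cL(\ab^n)\subseteq K^n$, we have $K^n\in\cR_0$. The sets $K^n$ decrease, so they converge in $\KK$ to their intersection $\{\mu\in\cC\,|\,F(\mu)\geq\cV\}$. As $\cR_0$ is closed, it contains this intersection. With \eqref{eq_weak3}, this proves \eqref{eq_value_target} and the optimality of every control generated from a maximizer.

Now let $F$ be quasi-concave, and let $\ab$ be generated from a maximizer $K_0$. Choose measures $\PP^{(n)}\in\fP$ with $F(\mu^{\ab,\PP^{(n)}})\to\cV$. Apply Lemma~\ref{lem_separation} with $G=-F$, $c=-\cV$ and $E_n=\{\mu^{\ab,\PP^{(n)}}\}$, and call the resulting function $\chi$. By (b), $v(\psi)\geq0$ for all $\psi\in C_r$ with $\psi\geq\chi$. By Lemma~\ref{lem_joint}, there are $\ab^*$ generated from $K_0$ and $\PP^*\in\fP$ with $\la\chi,\mu^{\ab^*,\PP^*}\ra\geq0$. By (a), $F(\mu^{\ab^*,\PP^*})\leq\cV$. Since $\ab^*$ is optimal, \eqref{eq_pair} follows.
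\end{proof}

\subsection{Proofs of Section~\ref{sec_models}}

\begin{proof}[Proof of Proposition~\ref{prop_wasserstein}]
The balls contain their centers. They are convex because $d_{W_q}^q(\cdot,\widehat\PP_t(\omega^t))$ is convex. Integrating $\|x\|^p\leq2^p(\|y\|^p+1+\|x-y\|^q)$ against an optimal coupling gives the moment bound in Assumption~\ref{asu_P}.

Let $\omega_n^t\to\omega^t$ and $\PP_n\in\cP_t(\omega_n^t)$. Then $d_{W_q}(\PP_n,\widehat\PP_t(\omega^t))\leq\varepsilon_t(\omega^t)+o(1)$, so the $q$-th moments of $\PP_n$ are bounded. As $q>p$, a subsequence converges in $\tau_p$ by (F1). Its limit lies in $\cP_t(\omega^t)$, since $d_{W_q}$ is weakly lower semicontinuous \cite[Chapter~6]{Villani}. Thus $\cP_t$ is upper hemicontinuous with compact values.

For $\PP\in\cP_t(\omega^t)$ and $\eta\in(0,1)$, put $\QQ_\eta:=(1-\eta)\PP+\eta\,\widehat\PP_t(\omega^t)$. Then
\[
d_{W_q}^q\big(\QQ_\eta,\widehat\PP_t(\omega^t)\big)\leq(1-\eta)\,\varepsilon_t(\omega^t)^q<\varepsilon_t(\omega^t)^q.
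\]
By continuity of the center and the radius, $(\omega^t,\QQ_\eta)$ is an inner pair. As $\eta\to0$, we have $\QQ_\eta\to\PP$ in total variation, which gives thickness. We also have $\QQ_\eta\to\PP$ in $\tau_p$, which gives lower hemicontinuity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_criteria}]
(i) Put $\ell_c(y):=(y-c)^+-\beta(y-c)^-$. The map $c\mapsto\la\ell_c,\mu\ra$ is a continuous, strictly decreasing bijection of $\R$. Hence $\{F\geq c\}=\{\la\ell_c,\cdot\ra\geq0\}$ and $\{F\leq c\}=\{\la\ell_c,\cdot\ra\leq0\}$. Both sets are closed and convex.

(ii) Continuity is clear. Convexity follows from $F(\mu)=\max_c\int(y-\gamma(y-c)^2)\,\mu(\mathrm{d}y)$. For $y>1/\gamma$ we have $F(\frac12\delta_{-y}+\frac12\delta_y)=-\gamma y^2<-y=\min\{F(\delta_{-y}),F(\delta_y)\}$.

(iii) Let $\mu_n\to\mu$ in $\tau_r$. The integrands converge for all but countably many $s$. The $r$-th moments are bounded, so by Markov's inequality the integrands are dominated by a multiple of $\min\{1,s^{-r\gamma/\alpha}\}$. This function is integrable, and dominated convergence applies.
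\end{proof}

\subsection{Proofs of Section~\ref{sec_sharp}}
Let $\cQ$ be the set of probability measures on $[0,1]$ with a $1$-Lipschitz density. It is convex, and it is compact by the Arzel\`a--Ascoli theorem. We write $|B|$ for Lebesgue measure.

\begin{lem}\label{lem_Q}
\begin{itemize}
\item[(i)] For $b\in[0,1]$, the sets $B_n^b:=\bigcup_{j=0}^{n-1}[\frac jn,\frac{j+b}n)$ satisfy $|\QQ(B_n^b)-b|\leq1/n$ for all $\QQ\in\cQ$.
\item[(ii)] If $B\subseteq[0,1]$ is Borel and $\QQ(B)$ does not depend on $\QQ\in\cQ$, then its value is $0$ or $1$.
\end{itemize}
\end{lem}

\begin{proof}
(i) On each interval $[\frac jn,\frac{j+1}n)$, the function $1_{B_n^b}-b$ has integral zero and the density varies by at most $1/n$.

(ii) Let $g$ be Lipschitz with $\int_0^1g=0$. For small $\eta$, the function $1+\eta g$ is the density of an element of $\cQ$. Hence $\int_Bg=0$. It follows that $1_B-|B|$ is orthogonal to all Lipschitz functions, so $1_B=|B|$ almost everywhere.
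\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_sharp}]
Sufficiency is contained in Theorem~\ref{thm_main}. Suppose that $F$ is not quasi-convex, or not quasi-concave. The failure occurs on a segment $\nu_s:=(1-s)\nu_0+s\nu_1$, $s\in[0,1]$, and is a strict inequality. By continuity and (F1), we may take $\nu_0$ and $\nu_1$ finitely supported. Put $f(s):=F(\nu_s)$, a continuous function.

Let $T=2$, $p=0$, $\Omloc=\{-1\}\cup[0,1]\cup\{2\}$, $\cA_0=\{0\}$ and $\cA_1=\{0,1\}$. Choose a finitely supported $\PP_1$ and Lipschitz maps $y_0,y_1:\Omloc\to\R^k$ such that $y_j$ has law $\nu_j$ under $\PP_1$. This is possible by labeling the atoms of $\nu_0\otimes\nu_1$ with distinct points of $[0,1]$ and interpolating. Set $\cP_1:=\{\PP_1\}$ and
\[
\Psi:=\begin{cases}y_0(\omega_2)&\text{if }\omega_1=-1,\\ y_{a_1}(\omega_2)&\text{if }\omega_1\in[0,1],\\ y_1(\omega_2)&\text{if }\omega_1=2.\end{cases}
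\]
This function is bounded and Lipschitz. A control matters only through the Borel set $B:=\{a_1=1\}\cap[0,1]$, and
\[
F(\mu^{\ab,\PP})=f\big(\PP_0(B\cup\{2\})\big).
\]
It remains to choose $\cP_0$.

\emph{Case 1: $F$ is not quasi-convex.} Then $\max f>\max\{f(0),f(1)\}$. The set $Z$ of maximizers of $f$ is therefore a compact subset of $(0,1)$. Let $[s,s+\ell]$ be a longest interval in $Z$, where $\ell=0$ is allowed; it exists by compactness. Define the compact convex set
\[
\cP_0:=\big\{(1-\ell)\QQ+\ell(1-u)\delta_{-1}+\ell u\,\delta_2\,\big|\,\QQ\in\cQ,\ u\in[0,1]\big\}.
\]
The worst-case value of $B$ is the minimum of $f$ over the interval
\[
I_B:=\Big[(1-\ell)\inf_{\QQ\in\cQ}\QQ(B),\ (1-\ell)\sup_{\QQ\in\cQ}\QQ(B)+\ell\Big].
\]
For $b=s/(1-\ell)$, the intervals $I_{B_n^b}$ converge to $[s,s+\ell]$. Hence $\cV=\max f$. An optimal $B$ must satisfy $I_B\subseteq Z$, so $I_B$ has length at most $\ell$. Then $\QQ(B)$ does not depend on $\QQ$. By Lemma~\ref{lem_Q}~(ii), $I_B$ contains $0$ or $1$, which contradicts $Z\subset(0,1)$.

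\emph{Case 2: $F$ is not quasi-concave.} Choose $c$ with $\min f<c<\min\{f(0),f(1)\}$, and let $(s_-,s_+)$ be a connected component of $\{f<c\}$. Then $0<s_-<s_+<1$ and $f(s_\pm)=c$. Fix $0<\eta<\min\{s_-,1-s_+,s_+-s_-\}$ and define the compact set
\[
\cP_0:=\big\{(1-s-\eta)\delta_{-1}+2\eta\,\QQ+(s-\eta)\delta_2\,\big|\,s\in\{s_-,s_+\},\ \QQ\in\cQ\big\}.
\]
The worst-case value of $B$ is the infimum of $f\big(s_\pm+\eta(2\QQ(B)-1)\big)$ over both signs and all $\QQ\in\cQ$. For $B=B_n^{1/2}$ it tends to $c$, so $\cV\geq c$. For any $B$, Lemma~\ref{lem_Q}~(ii) gives a $\QQ$ with $\QQ(B)\neq1/2$. Take $s_-$ if $\QQ(B)>1/2$ and $s_+$ otherwise. The argument of $f$ then lies in $(s_-,s_+)$, so the worst-case value of $B$ is less than $c$. No control is optimal.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_examples}]
In both examples $T=2$, $k=1$, $p=0$ and $\cA_0=\{0\}$.

(i) Let $\Omloc=[0,1]$, and let $\cP_0$ and $\cP_1$ consist of Lebesgue measure. Let $\cA_1=\{0,1\}$ and $\Psi=\omega_1+a_1$. Let $r=1$ and $F=-d_{W_1}(\cdot,\nu)$, where $\nu$ is uniform on $[0,2]$. The controls $a_1=1_{B_n^{1/2}}$ show that $\cV=0$. Under every control, the outcome has a density with values in $\{0,1\}$, so its law is not $\nu$.

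(ii) Let $\Omloc=[-1,1]$ and $\cP_0=\cP_1=\cM_1([-1,1])$, which is a $d_{W_1}$-ball of radius $2$. Let $\cA_1=\{-1,1\}$ and
\[
\Psi:=a_1-\omega_1\ \text{ if }a_1\omega_1\geq0,\qquad\Psi:=a_1-5\omega_1\ \text{ otherwise}.
\]
A law on $[l,u]$ with mean $m$ has variance at most $(u-m)(m-l)$, with equality exactly if it is carried by $\{l,u\}$. Hence, for $u-l>1$, the minimum of $F$ over the laws on $[l,u]$ is
\[
\kappa(l,u):=\frac{l+u}2-\frac{(u-l)^2}4-\frac14,
\]
and the unique minimizer charges both $l$ and $u$ and nothing else. Every finitely supported law on the set of possible outcomes of $\ab$ belongs to $\cL(\ab)$. So if $l$ and $u$ lie in the closure of this set, the worst-case value of $\ab$ is at most $\kappa(l,u)$.

Suppose that $a_1(\omega_1)=\operatorname{sign}(\omega_1)$ for $\omega_1\neq0$. The set of outcomes is $(-1,1]$ or $[-1,1)$. The worst-case value is $\kappa(-1,1)=-5/4$, and it is not attained.

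All other controls are worse. If $a_1$ is discontinuous at some $x\neq0$, then the outcomes of both actions at $x$ lie in the closure of the set of outcomes. The worst-case value is then at most $-3x-(1+2|x|)^2-\frac14<-\frac54$. Otherwise $a_1$ is constant on $[-1,0)$ and on $(0,1]$, and differs from the sign on one of these intervals. Its outcomes then include $(1,6]$ or $[-6,-1)$, and its worst-case value is at most $-3$.
\end{proof}

\subsection{Proof of Section~\ref{sec_application}}

\begin{proof}[Proof of Corollary~\ref{cor_hedging}]
The action sets are constant and compact, and $\Psi$ is continuous on a compact set. Hence Assumptions~\ref{asu_A} and~\ref{asu_psi} hold with $p=0$ and any $r$. By Proposition~\ref{prop_wasserstein} with $q=1$, Assumption~\ref{asu_P} holds and the model is thick. Theorem~\ref{thm_main}~(iii) applies.
\end{proof}

\end{document}
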